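\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\operatorname{SE}(2)}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\pr}{\operatorname{pr}}

\title{Erd\H{o}s distance theory on graphs without rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place the vertices of a graph $G=(V,E)$ in a finite set $P\subset\R^2$ and record the edge lengths. How many different vectors must arise? For rigid graphs on at least three vertices, Dewar, Frankl, Mansfield, Nixon, Passant and Warren proved an energy inequality which gives the sharp answer $\Omega(|P|^{|V|-1})$. We show that a connected graph satisfies this bound if and only if it has no bridge. For such graphs the bound holds even with one vertex pinned to a suitable point of $P$. We also extend the energy inequality, with an error term, to all $2$-connected graphs and all planar point sets. In particular, we prove the flex-genus conjecture of Dewar et al., and we show that their minimum degree conjecture fails exactly for the graphs with a bridge. The proofs use the Guth--Katz incidence bounds and OpenAI's weak pinned distance theorem.
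\end{abstract}

\section{Introduction}

This paper determines which graphs satisfy the sharp lower bound in the graphical version of the Erd\H{o}s distinct distances problem. A \emph{realisation} of a graph $G=(V,E)$ is a map $p:V\to\R^2$. Two realisations are \emph{equivalent} if they have the same image under the \emph{measurement map}
\[
f_G:(\R^2)^V\to\R^E,\qquad p\mapsto\big(\|p(v)-p(w)\|^2\big)_{vw\in E}.
\]

\begin{problem}[see {\cite[Problem 1.3]{dewar}}]\label{prob:main}
For a fixed connected graph $G$ and a finite set $P\subset\R^2$, how small can $|f_G(P^V)|$ be in terms of $|P|$?
\end{problem}

Evenly spaced points on a line have $|f_G(P^V)|\ll|P|^{|V|-1}$. The strongest bound one can ask for is therefore
\begin{equation}\label{eq:sharp}
\big|f_G(P^V)\big|\gg|P|^{|V|-1}\qquad\text{for all finite }P\subset\R^2.
\end{equation}
For a single edge \eqref{eq:sharp} is false. Erd\H{o}s \cite{erdos} observed that a square grid has $O(|P|/\sqrt{\log|P|})$ distances, and Guth and Katz \cite{gk} proved that every set has $\Omega(|P|/\log|P|)$.

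\subsection{Rigid and flexible graphs}

Rudnev \cite{rudnevtri} proved \eqref{eq:sharp} for the triangle, and Iosevich and Passant \cite{ip} extended his argument to larger graphs under a rigidity assumption. Dewar, Frankl, Mansfield, Nixon, Passant and Warren \cite{dewar} then treated all generically rigid graphs, and allowed general polynomial measurements. Their main theorem is stated in terms of the \emph{energy} set, which in our setting is
\[
\mathcal{E}_V(P):=\big\{(p,q)\in P^V\times P^V: q=\theta p\text{ for some isometry }\theta\text{ of }\R^2\big\}.
\]

\begin{theorem}[{\cite[Theorem 1.5]{dewar}}, for the Euclidean plane]\label{thm:source}
Let $G$ be rigid in $\R^2$, with at least three vertices and maximum degree $\Delta_G$. If no algebraic curve of degree at most $2\Delta_G$ contains more than $|P|/100$ points of $P$, then
\[
|P|^{2|V|}\ll\big|f_G(P^V)\big|\,\big|\mathcal{E}_V(P)\big|.
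\]
\end{theorem}

The work of Guth and Katz gives $|\mathcal{E}_V(P)|\ll|P|^{|V|+1}$ for $|V|\ge3$. Together with a separate argument for points on a curve, this yields \eqref{eq:sharp} for these graphs \cite[Corollary 1.8]{dewar}.

Rigidity is used to show that the edge lengths determine a realisation up to boundedly many congruence classes. A flexible graph has a continuum of such classes, and the general bounds for flexible graphs fall short of \eqref{eq:sharp}. A power of $\log|P|$ is lost for paths \cite{rudnevhinge,passant}, and for cycles and the graphs $K_{2,k}$ \cite[Section 5.1]{dewar}. For an arbitrary connected graph, the recent weak pinned distance theorem of OpenAI \cite{openai} and the spanning tree argument of \cite{ip} give $|f_G(P^V)|\gg_\varepsilon|P|^{|V|-1-\varepsilon}$; see Barnwal et al.\ \cite[Section 1.2]{barnwal}.

\subsection{Replacing rigidity by connectivity}

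Our first main result replaces rigidity in Theorem \ref{thm:source} by $2$-connectivity and removes the hypothesis on $P$. The cost is an error term, which is smaller by a power of $|P|$ than the Guth--Katz bound for the energy.

\begin{theorem}\label{thm:energy}
Let $G=(V,E)$ be a $2$-connected graph. For every finite set $P\subset\R^2$,
\[
|P|^{2|V|}\ll\big|f_G(P^V)\big|\Big(\big|\mathcal{E}_V(P)\big|+|P|^{|V|+7/8}\Big).
\]
\end{theorem}

Every graph covered by Theorem \ref{thm:source} is $2$-connected and has at least $2|V|-3$ edges. A $2$-connected graph may have only $|V|$ edges.

Our second main result weakens the connectivity assumption further and pins a vertex. Write $P^V_{v\to o}:=\{p\in P^V:p(v)=o\}$.

\begin{theorem}\label{thm:pinned}
Let $G=(V,E)$ be a connected graph with no bridge, and let $v_0\in V$. Every non-empty finite set $P\subset\R^2$ contains a point $o$ such that
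\[
\big|f_G(P^V_{v_0\to o})\big|\gg|P|^{|V|-1}.
\]
\end{theorem}

Since $P^V_{v_0\to o}$ has only $|P|^{|V|-1}$ elements, this bound is tight for \emph{every} set $P$. To our knowledge it is new even for the triangle. It also gives a complete description of the graphs that satisfy \eqref{eq:sharp}.

\begin{corollary}\label{cor:iff}
A connected graph satisfies \eqref{eq:sharp} if and only if it has no bridge.
\end{corollary}

\subsection{Results for specific graphs}

For a cycle with $k\ge4$ vertices, Corollary \ref{cor:iff} gives $\Omega(|P|^{k-1})$ edge-length vectors. For $K_{2,k}$ with $k\ge2$ it gives $\Omega(|P|^{k+1})$. This removes all the logarithms from the bounds for these graphs in \cite[Section 5.1]{dewar}.

Dewar et al.\ conjectured \eqref{eq:sharp} for all connected graphs of minimum degree two \cite[Conjecture 6.6]{dewar}. By Corollary \ref{cor:iff}, two triangles joined by an edge form a counterexample, and the conjecture becomes true once bridges are excluded.

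They also studied graphs with one degree of freedom through their \emph{flex-genus}, the genus of the curve along which a general realisation flexes \cite[Definition 5.7]{dewar}. For flex-genus at least two they proved the sharp bound on square grids, assuming the uniform boundedness conjecture for rational points \cite[Proposition 5.10]{dewar}. They conjectured it for all point sets \cite[Conjecture 6.5]{dewar}.\footnote{That conjecture is printed with $\ge$ in place of $\gg$. A constant is needed, as a regular polygon gives at most $(\frac12+o(1))|P|^{|V|-1}$ vectors.} We prove this conjecture and include the elliptic case.

\begin{corollary}\label{cor:genus}
Every graph with one degree of freedom and flex-genus at least one satisfies \eqref{eq:sharp}.
\end{corollary}

\subsection{Layout of paper}

Section \ref{sec:energy} deduces Theorem \ref{thm:energy} from Proposition \ref{prop:key}, which says that inside a finite point set a $2$-connected graph behaves almost as if it were rigid. We prove that proposition in Section \ref{sec:key}. Section \ref{sec:pinned} bounds the rich rotations with centre in $P$ and proves Theorem \ref{thm:pinned} for $2$-connected graphs. Section \ref{sec:bridges} treats cut vertices and bridges and completes the remaining proofs. Open questions are in Section \ref{sec:conclude}.

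\subsection{Notation and terminology}

Graphs are finite and simple. A graph is \emph{$2$-connected} if it has at least three vertices and stays connected when any one vertex is deleted. A \emph{bridge} is an edge that lies in no cycle. We write $n=|P|$ and $m=|V|$. Constants implied by $O$, $\Omega$, $\ll$ and $\gg$ depend only on $G$ and on any subscripts.

The group of orientation-preserving isometries of $\R^2$ is $\SE$, and $\Rot(o)$ is the subgroup of rotations about $o$. An \emph{orbit} is an orbit of $\SE$ on $(\R^2)^V$. From now on, a \emph{curve} is the zero set in $\R^2$ of an irreducible real polynomial of degree one or two; in the second case we call it a \emph{conic}. Distinct curves share at most four points, by B\'ezout's theorem.

\section{Graphical Erd\H{o}s problem for 2-connected graphs}\label{sec:energy}

\subsection{A substitute for rigidity}

Call a finite set $P\subset\R^2$ \emph{balanced} if either it lies on a curve, or no curve contains more than half of it. Every finite set has a balanced subset containing at least half of its points. The next proposition plays the role that \cite[Proposition 2.8]{dewar} plays for rigid graphs.

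\begin{prop}\label{prop:key}
Let $G$ be $2$-connected, let $v_0\in V$, and let $P$ be a sufficiently large balanced set. There is a set $\mathcal{P}\subset P^V$ with $|\mathcal{P}|\ge4^{-m}n^m$, and for each $p\in\mathcal{P}$ a union $\mathcal{S}(p)$ of at most $4^m$ orbits, with the following property. Call $(p,q)\in\mathcal{P}\times\mathcal{P}$ \emph{exceptional} if $f_G(p)=f_G(q)$ and $q\notin\mathcal{S}(p)$. For all $o,o'\in P$, the number of exceptional pairs with $p(v_0)=o$ and $q(v_0)=o'$ is $O(n^{m-9/8})$.
\end{prop}

We apply it through a variant of the Cauchy--Schwarz argument in \cite[Section 2.2]{dewar}.

\begin{lemma}\label{lem:cs}
Suppose that $\mathcal{P}'\subset\mathcal{P}$ is partitioned into $t$ classes, each consisting of equivalent realisations. Among the ordered pairs that lie in a common class, let $X$ be the number that lie in a common orbit, and let $Y$ be the number that are exceptional. Then $|\mathcal{P}'|^2\le t(16^mX+2Y)$.
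\end{lemma}

\begin{proof}
For a class $\nu$, let $\nu_{\max}$ be its largest intersection with an orbit, and let $Y_\nu$ be its number of exceptional pairs. Then
\[
|\nu|^2\le4^m|\nu||\nu_{\max}|+Y_\nu\le\tfrac12|\nu|^2+\tfrac12 16^m|\nu_{\max}|^2+Y_\nu.
\]
Hence $\sum_\nu|\nu|^2\le16^mX+2Y$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:energy}}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
The right-hand side does not increase when $P$ is replaced by a subset, so we may assume that $P$ is balanced and large. Partition $\mathcal{P}$ according to the value of $f_G$. In Lemma \ref{lem:cs} we have $t\le|f_G(P^V)|$ and $X\le|\mathcal{E}_V(P)|$. Summing the bound of Proposition \ref{prop:key} over $o$ and $o'$ gives $Y\ll n^{m+7/8}$, and the theorem follows.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}\label{sec:key}

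For distinct $x,y\in P$, let $k_P(x,y)$ be the number of points of $P$ on the circle with centre $x$ through $y$. We use the weak pinned distance theorem in the following form. It appears in a 2026 preprint, with an accompanying Lean formalisation.

\begin{theorem}[OpenAI {\cite[Theorem 1.1]{openai}}]\label{thm:openai}
Fix $s>0$. The number of pairs of distinct points $x,y\in P$ with $k_P(x,y)\ge n^s$ is $o(n^2)$, uniformly over all $n$-point sets $P\subset\R^2$.
\end{theorem}

Throughout this section $n$ is large and $\kappa:=n^{1/(56m)}$. A pair $\{x,y\}$ of distinct points of $P$ is \emph{light} if $k_P(x,y)\le\kappa$ and $k_P(y,x)\le\kappa$. By Theorem \ref{thm:openai}, all but $o(n^2)$ pairs are light.

The plan is as follows. A pair of equivalent realisations with light edges can be built one vertex at a time, with at most $\kappa n$ choices at each step. As $G$ is $2$-connected, any vertex other than $v_0$ may be placed last. We show that for an exceptional pair, some vertex has only $O(\kappa n^{6/7})$ choices when it is placed last.

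\subsection{Flats in four dimensions}

Write points of $\R^4$ as pairs $(x,x')$ with $x,x'\in\R^2$, and set
\[
\pr(x,x'):=x,\qquad Q(x,x'):=\|x\|^2-\|x'\|^2.
\]
Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle z,z\rangle=Q(z)$. The equation $\|x-y\|=\|x'-y'\|$ says that $Q$ vanishes at $(x,x')-(y,y')$. This is a form of the Elekes--Sharir correspondence \cite{es}; compare \cite{rs}. For $a\in\R^4$, and for $b\in\R^4$ with $Q(b-a)\ne0$, define a cone and a hyperplane by
\[
\mathcal{C}_a:=\{z:Q(z-a)=0\},\qquad\Pi(a,b):=\{z:Q(z-a)=Q(z-b)\}.
\]
The next lemma describes what a flat inside $\Pi(a,b)$ reveals about $b$. All flats are affine, and a plane is a flat of dimension two.

\begin{lemma}\label{lem:geometry}
Fix $a=(x,x')$, and let $b=(y,y')$ range over $\R^4\setminus\mathcal{C}_a$.
\begin{enumerate}[label=(\roman*)]
\item The hyperplane $\Pi(a,b)$ determines $b$.
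\item Let $F$ be a plane such that $F\cap\mathcal{C}_a$ is not covered by two lines. There is a curve through $x$, depending only on $a$ and $F$, which contains $y$ whenever $F\subset\Pi(a,b)$.
\item Let $F\subset\Pi(a,b)$ be a plane, and let $C$ be a conic containing five points of $\pr(F\cap\mathcal{C}_a)$. Then $y\notin C$.
\item Let $F\subset\Pi(a,b)$ be a line containing three points of $\mathcal{C}_a$. Then $\pr$ is injective on $F$. If $\rho$ is the reflection in the line $\pr(F)$, then $\|x'-y'\|$ equals $\|x-y\|$ or $\|x-\rho y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), translate so that $a=0$, and put $b^*:=2b/Q(b)$. Then $\Pi(0,b)=\{z:\langle z,b^*\rangle=1\}$. This hyperplane determines $b^*$, and $b=2b^*/Q(b^*)$. This proves (i).

(ii) We may assume that $F\subset\Pi(0,b)$ for some $b$. Then $0\notin F$, so the linear span $U$ of $F$ has dimension three. Write $U^\perp=\R e_2$. The relevant vectors $b^*$ all lie on one line $e_1+\R e_2$. If $Q(e_2)=0$, then $Q$ has rank two on $U=e_2^\perp$, so its zeros in $U$ lie in two linear subspaces of dimension two. Each of these meets $F$ in at most a line, contrary to the hypothesis. Hence $Q(e_2)\ne0$.

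Since $b=\frac12Q(b)b^*$, we can write $b=se_1+te_2$ with
\begin{equation}\label{eq:conic}
Q(se_1+te_2)-2s=0.
\end{equation}
If $\pr(e_1)$ and $\pr(e_2)$ are linearly dependent, then $y$ lies on a fixed line through the origin. Otherwise $(s,t)$ are the coordinates of $y$ in this basis, and it suffices to show that the polynomial in \eqref{eq:conic} is irreducible. In a factorisation into two factors of degree one, one factor would vanish at the origin, and comparing linear terms shows that it would be a multiple of $s$. This is impossible because the coefficient $Q(e_2)$ of $t^2$ is non-zero.

(iii) The five points are not collinear, so $F$ is the graph of an affine map $\alpha:\R^2\to\R^2$. The polynomial $\xi\mapsto Q((\xi,\alpha\xi)-a)$ has degree at most two and vanishes at five points of $C$, so it vanishes on $C$. Suppose that $y\in C$. Then $z:=(y,\alpha y)$ lies in both $\mathcal{C}_a$ and $\Pi(a,b)$, so $0=Q(z-b)=-\|\alpha y-y'\|^2$. Thus $b=z\in\mathcal{C}_a$, a contradiction.

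(iv) Write $F=(c,c')+\R(e,e')$. The quadratic polynomial $Q(z-a)$ vanishes on all of $F$, and hence so does $Q(z-b)$. Comparing coefficients gives $\|e\|=\|e'\|$, which we may take to be $1$, and also
\[
(x-c)\cdot e=(x'-c')\cdot e',\qquad\|x-c\|=\|x'-c'\|.
\]
The same equations hold for $y,y'$. Let $\sigma$ be an isometry of $\R^2$ taking $c'+\lambda e'$ to $c+\lambda e$ for all $\lambda\in\R$. Then $\sigma x'\in\{x,\rho x\}$ and $\sigma y'\in\{y,\rho y\}$, which gives the claim.
\end{proof}

We also need a greedy decomposition into flats. It is in the spirit of the distinction between degenerate and non-degenerate hyperplanes made by Elekes and T\'oth \cite{et}.

\begin{lemma}\label{lem:flats}
Let $A\subset\R^4$ have at most $\kappa n$ points. One can assign to each $z\in A$ a flat $F(z)\ni z$ of dimension $1$, $2$, $3$ or $4$ so that:
\begin{enumerate}[label=(\roman*)]
\item if $F(z)$ is a line, then $|A\cap F(z)|\ge n^{4/7}$;
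\item if $F(z)$ is a plane, then $|A\cap F(z)|\ge n^{5/7}$, and $A\cap F(z)$ is not covered by two lines;
\item every hyperplane $\Pi$ contains at most $4\kappa n^{6/7}$ points $z\in A$ with $F(z)\not\subset\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau_0=1$ and $\tau_j=n^{(3+j)/7}$ for $j=1,2,3$. We remove points from $A$ in three stages. In stage $j$, as long as some $j$-dimensional flat contains at least $\tau_j$ remaining points, assign that flat to all of these points and remove them. Assign $\R^4$ to the points left at the end.

Property (i) is immediate. Property (ii) holds because after the first stage every line contains fewer than $\tau_1\le\tau_2/2$ remaining points. For (iii), note that stage $j$ uses at most $\kappa n/\tau_j$ flats. If one of them is not contained in $\Pi$, then it meets $\Pi$ in dimension at most $j-1$, so at most $\tau_{j-1}$ of the points assigned to it lie in $\Pi$. Fewer than $\tau_3$ of the points left at the end lie in $\Pi$. The total is at most
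\[
\sum_{j=1}^3\frac{\kappa n\,\tau_{j-1}}{\tau_j}+\tau_3\le4\kappa n^{6/7}.\qedhere
\]
\end{proof}

\subsection{Counting exceptional pairs}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Suppose first that $P$ lies on a line. Using a spanning tree, we see that the edge lengths determine a realisation in $P^V$ up to translation and at most $2^{m-1}$ choices of signs. We can then take $\mathcal{P}=P^V$ with no exceptional pairs. So assume that $P$ lies on a conic, or that no curve contains more than $n/2$ points of $P$.

\medskip\noindent\emph{The set $\mathcal{P}$.}
Form a spanning tree of $G$ by adding one edge $v_0v_1$ to a spanning tree of $G-v_0$, and root it at $v_0$. A \emph{hinge} is a triple $(u,v,w)$ in which $u$ is the parent of $v$ and $v$ is the parent of $w$. Each vertex other than $v_0,v_1$ is the last entry of exactly one hinge, and $v,w\ne v_0$ in every hinge.

Call a curve \emph{rich} if it contains at least $n^{4/7}$ points of $P$. Any $r$ rich curves cover at least $rn^{4/7}-2r^2$ points of $P$, which exceeds $n$ when $r=\lceil2n^{3/7}\rceil$. So there are $O(n^{3/7})$ rich curves, and $O(n^{6/7})$ points lie on more than one of them. Let $\mathcal{P}$ consist of the realisations $p\in P^V$ such that:
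\begin{enumerate}[label=(\alph*)]
\item every edge of $G$ is mapped to a light pair;
\item no vertex is mapped to a point on two rich curves;
\item if $P$ does not lie on a conic, then for every hinge $(u,v,w)$, no rich curve contains both $p(u)$ and $p(w)$.
\end{enumerate}
If the vertices are placed in order of depth, then (b) and (c) leave at least $n/2-O(n^{6/7})\ge n/3$ choices at each step. Condition (a) fails for $o(n^m)$ realisations. Hence $|\mathcal{P}|\ge4^{-m}n^m$.

\medskip\noindent\emph{The sets $\mathcal{S}(p)$.}
Let $p\in\mathcal{P}$. A realisation $q$ \emph{agrees with $p$} at the hinge $(u,v,w)$ if either
\begin{itemize}
\item $\|q(u)-q(w)\|=\|p(u)-p(w)\|$, or
\item $p(v)$ lies on a rich line and $\|q(u)-q(w)\|=\|p(u)-\rho p(w)\|$, where $\rho$ is the reflection in that line.
\end{itemize}
By (b), this allows at most two values of $\|q(u)-q(w)\|$. Let $\mathcal{S}(p)$ be the set of $q\in(\R^2)^V$ that are equivalent to $p$ and agree with $p$ at every hinge. This set is invariant under $\SE$. Once $q(v_0)$ and $q(v_1)$ are fixed, each further vertex $w$ has at most four positions, since two circles with the distinct centres $q(u)$ and $q(v)$ meet at most twice. So $\mathcal{S}(p)$ is a union of at most $4^{m-2}$ orbits.

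\medskip\noindent\emph{The count.}
For $a=(x,x')\in P\times P$, put
\[
N(a):=\big\{(y,y')\in(P\times P)\cap\mathcal{C}_a:\{x',y'\}\text{ is light}\big\}.
\]
For a given $y$, all admissible $y'$ lie on one circle about $x'$. Therefore $\pr$ is at most $\kappa$-to-one on $N(a)$, and $|N(a)|\le\kappa n$. For each $a$, fix an assignment $z\mapsto F_a(z)$ by applying Lemma \ref{lem:flats} to $N(a)$.

Fix $o,o'\in P$. Encode an equivalent pair $(p,q)\in\mathcal{P}\times\mathcal{P}$ with $p(v_0)=o$ and $q(v_0)=o'$ by the points $z_v:=(p(v),q(v))$. By (a), we have $z_v\in N(z_u)$ whenever $uv\in E$. For any $v\ne v_0$, the graph $G-v$ is connected and contains $v_0$. Following a spanning tree of $G-v$, we find that
\begin{equation}\label{eq:last}
\text{there are at most $(\kappa n)^{m-2}$ possibilities for }(z_{v'})_{v'\ne v}.
\end{equation}

Now fix a hinge $(u,v,w)$, and consider the pairs for which $q$ does not agree with $p$ at this hinge. Put $a=z_u$, $b=z_w$ and $F=F_a(z_v)$. Then $b\notin\mathcal{C}_a$ and $z_v\in N(a)\cap\Pi(a,b)$. Note that $F$ is determined by $z_u$ and $z_v$. There are four cases.

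\emph{Case 1: $F\not\subset\Pi(a,b)$.} Given $z_u$ and $z_w$, Lemma \ref{lem:flats}(iii) leaves at most $4\kappa n^{6/7}$ choices for $z_v$.

\emph{Case 2: $F=\Pi(a,b)$.} Given $z_u$ and $z_v$, Lemma \ref{lem:geometry}(i) leaves at most one choice for $z_w$.

\emph{Case 3: $F$ is a plane in $\Pi(a,b)$.} By Lemma \ref{lem:flats}(ii), the set $\pr(F\cap\mathcal{C}_a)$ contains at least $n^{5/7}/\kappa\ge5$ points of $P$. Since $p(w)\in P$, Lemma \ref{lem:geometry}(iii) shows that $P$ does not lie on a conic. By Lemmas \ref{lem:flats}(ii) and \ref{lem:geometry}(ii), the point $p(w)$ lies on a curve through $p(u)$ that is determined by $z_u$ and $z_v$. By (c), this curve is not rich. As $z_w\in N(z_v)$, there are at most $\kappa n^{4/7}$ choices for $z_w$ given $z_u$ and $z_v$.

\emph{Case 4: $F$ is a line in $\Pi(a,b)$.} By Lemmas \ref{lem:flats}(i) and \ref{lem:geometry}(iv), the set $\pr(F)$ is a rich line through $p(v)$, and $q$ agrees with $p$ at the hinge. So this case does not occur.

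Apply \eqref{eq:last} to $v$ in Case 1, and to $w$ in Cases 2 and 3. Summing over the $m-2$ hinges, the number of exceptional pairs is
\[
O\big((\kappa n)^{m-2}\kappa n^{6/7}\big)=O\big(\kappa^mn^{m-8/7}\big)=O\big(n^{m-9/8}\big).\qedhere
\]
\end{proof}

\section{Graphical Erd\H{o}s problem with a pinned vertex}\label{sec:pinned}

Two realisations in the same orbit with the same pin differ by a rotation about that pin. We control these rotations with the following result, whose proof does not use Theorem \ref{thm:openai}.

\begin{prop}\label{prop:rot}
Let $\eta>0$, and let $P\subset\R^2$ be finite and sufficiently large. There is a set $R\subset P\times P$ with $|R|\ge(1-\eta)n^2$ such that
\begin{equation}\label{eq:rot}
\sum_{(o,y)\in R}\ \sum_{\substack{\theta\in\Rot(o)\\ y\in\theta P}}|P\cap\theta P|\ll_\eta n^3.
\end{equation}
\end{prop}

The Guth--Katz bound gives $O(n^3)$ for each dyadic range of $|P\cap\theta P|$, and so loses a logarithm overall. We will use the fact that the centres lie in $P$ to make these contributions decay geometrically.

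\subsection{Incidence preliminaries}

\begin{theorem}[Guth and Katz \cite{gk}]\label{thm:gk}
Let $P\subset\R^2$ have $n$ points.
\begin{enumerate}[label=(\roman*)]
\item For $2\le t\le n$, there are $O(n^3/t^2)$ elements $\theta\in\SE$ with $|P\cap\theta P|\ge t$.
\item For each integer $D\ge1$, there is a non-zero polynomial of degree at most $D$, with zero set $Z$, such that each connected component of $\R^2\setminus Z$ contains $O(n/D^2)$ points of $P$.
\item Let $S$ be a finite set of points and $L$ a finite set of lines in $\R^3$, with at most $n$ lines in any plane. The number of incidences between them satisfies
\[
I(S,L)\ll|S|^{1/2}|L|^{3/4}+|S|^{2/3}|L|^{1/3}n^{1/3}+|S|+|L|.
\]
\end{enumerate}
\end{theorem}

Part (iii) is stated in this form in \cite[Theorem 1]{ss}. As in \cite{es,gk}, identify the rotation about $c$ through the angle $\beta\in(0,2\pi)$ with the point $(c,\cot(\beta/2))\in\R^3$. The non-identity rotations taking $y$ to $y'$ then form the line
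\[
\ell_{yy'}:=\Big\{\Big(\tfrac12(y+y')+\tfrac t2(y'-y)^\perp,\ t\Big):t\in\R\Big\},
\]
where $\perp$ now denotes an anticlockwise quarter turn. Distinct ordered pairs give distinct lines. For fixed $y$ the lines $\ell_{yy'}$ are pairwise skew, so a plane contains at most $n$ of the lines with $y,y'\in P$.

\begin{theorem}[Pach and Tardos \cite{pt}]\label{thm:pt}
The number of triples $(o,x,y)\in P^3$ with $\|o-x\|=\|o-y\|$ is $O(n^{2.137})$. In particular it is $O(n^{15/7})$.
\end{theorem}

\subsection{Rich rotations with centre in $P$}

For $1\le K\le n^{1/7}$ and $o,y\in P$, put
\[
\Theta_K(o):=\Big\{\theta\in\Rot(o)\setminus\{\mathrm{id}\}:\frac n{2K}<|P\cap\theta P|\le\frac nK\Big\},\qquad
d_K(o,y):=\big|\{\theta\in\Theta_K(o):y\in\theta P\}\big|.
\]
A non-identity rotation has only one centre, so Theorem \ref{thm:gk}(i) gives
\begin{equation}\label{eq:scale}
\sum_{o\in P}|\Theta_K(o)|\ll nK^2,\qquad\sum_{o,y\in P}d_K(o,y)\ll n^2K.
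\end{equation}
We improve the second bound after discarding a few pairs. The idea of comparing consecutive points on circles about a pin is taken from Sz\'ekely \cite{szekely} and from Solymosi and T\'oth \cite{st}.

\begin{lemma}\label{lem:scale}
For $1\le K\le n^{1/7}$, there is a set $B_K\subset P\times P$ such that
\[
|B_K|\ll n^2K^{-1/9}\qquad\text{and}\qquad\Sigma:=\sum_{(o,y)\in(P\times P)\setminus B_K}d_K(o,y)\ll n^2K^{8/9}.
\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:gk}(ii) with $D=\lceil K^{8/9}\rceil$. Let $L$ be the set of lines $\ell_{yy'}$ for which $y,y'\in P$ lie in the same component of $\R^2\setminus Z$. Then
\[
|L|\ll n^2/D^2\le n^2K^{-16/9}.
\]
Let $B_K$ consist of the pairs $(o,y)$ that satisfy at least one of the following:
\[
o=y;\qquad|\Theta_K(o)|>K^{19/9};\qquad d_K(o,y)>K^{10/9};\qquad o\text{ is the centre of a circle contained in }Z.
\]
The set $Z$ contains at most $D$ circles. Together with \eqref{eq:scale}, this gives $|B_K|\ll n^2K^{-1/9}+Dn\ll n^2K^{-1/9}$.

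For each $o$ with $|\Theta_K(o)|\le K^{19/9}$, order $\Theta_K(o)$ by angle in $(0,2\pi)$. Cut it into at most $D$ \emph{blocks} of consecutive elements, each of size at most $\lceil K^{11/9}\rceil$. For a non-identity rotation $\phi$, let $r(\phi)$ be the number of pairs $(\theta,\theta')$ in a common block with $\theta'\theta^{-1}=\phi$. Then
\[
M:=\sum_\phi r(\phi)\ll nK^{19/9}K^{11/9}=nK^{10/3}.
\]

For each $(o,x)\in P\times P$, list in order of angle the rotations $\theta\in\Theta_K(o)$ with $\theta x\in P$ and $(o,\theta x)\notin B_K$. The lengths of these $n^2$ lists add up to $\Sigma$. Call $(o,x,\theta,\theta')$ \emph{good} if
\begin{itemize}
\item $\theta'$ immediately follows $\theta$ in the list of $(o,x)$,
\item $\theta$ and $\theta'$ lie in a common block, and
\item the closed anticlockwise arc about $o$ from $\theta x$ to $\theta'x$ avoids $Z$.
\end{itemize}
Let $W$ be the number of good quadruples. If the list of $(o,x)$ is non-empty, then $x\ne o$ and the circle about $o$ through $x$ is not contained in $Z$. The circle therefore meets $Z$ in at most $2D$ points, and each of these lies on at most two of the arcs. At most $D-1$ consecutive pairs in the list lie in different blocks. So a list of length $k$ gives at least $k-5D$ good quadruples, and
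\begin{equation}\label{eq:lower}
\Sigma\le W+5Dn^2.
\end{equation}

To bound $W$, send a good quadruple to the pair $(\phi,y):=(\theta'\theta^{-1},\theta x)$. Since $\phi y=\theta'x$, the line $\ell_{y,\phi y}$ belongs to $L$, and it passes through $\phi$. Given $(\phi,y)$, the point $o$ is the centre of $\phi$, and the quadruple is determined by $\theta$. There are at most $r(\phi)$ choices for $\theta$, and also at most $d_K(o,y)\le J:=\lfloor K^{10/9}\rfloor$.

Put $S_j:=\{\phi:r(\phi)\ge j\}$, so that $|S_j|\le M/j$. By Theorem \ref{thm:gk}(iii),
\begin{align*}
W\le\sum_{j=1}^JI(S_j,L)&\ll(JM)^{1/2}|L|^{3/4}+J^{1/3}M^{2/3}|L|^{1/3}n^{1/3}+JM+J|L|\\
&\ll n^2K^{8/9}+n^{5/3}K^2+nK^{40/9}+n^2K^{-2/3}.
\end{align*}
Each of the last three terms is at most $n^2$, because $1\le K\le n^{1/7}$. The lemma now follows from \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rot}]
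Let $K$ range over the powers of two in $[1,n^{1/7}]$. Obtain $R$ from $P\times P$ by removing the diagonal and all the sets $B_K$ with $K\ge K_0$. This removes $n+O(n^2K_0^{-1/9})$ pairs, which is at most $\eta n^2$ for a suitable constant $K_0=K_0(\eta)$.

The identity contributes at most $n^3$ to \eqref{eq:rot}. A term $(o,y,\theta)$ with $o\ne y$ is determined by the isosceles triple $(o,\theta^{-1}y,y)$. By Theorem \ref{thm:pt}, the terms with $|P\cap\theta P|\le n^{6/7}$ therefore contribute $O(n^{15/7}n^{6/7})=O(n^3)$. Every other term has $\theta\in\Theta_K(o)$ for some $K$. By \eqref{eq:scale} and Lemma \ref{lem:scale}, these terms contribute at most
\[
\sum_K\frac nK\sum_{(o,y)\in R}d_K(o,y)\ll\sum_{K<K_0}n^3+\sum_{K\ge K_0}n^3K^{-1/9}\ll_\eta n^3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:pinned} for 2-connected graphs}

\begin{lemma}\label{lem:block}
Theorem \ref{thm:pinned} holds when $G$ is $2$-connected.
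\end{lemma}

\begin{proof}
We may assume that $P$ is balanced and large. Take $\mathcal{P}$ from Proposition \ref{prop:key}, and take $R$ from Proposition \ref{prop:rot} with $\eta=4^{-m}/2$. Fix a vertex $v_1\ne v_0$ and put
\[
\mathcal{P}':=\{p\in\mathcal{P}:(p(v_0),p(v_1))\in R\}.
\]
Then $|\mathcal{P}'|\ge\eta n^m$. Partition $\mathcal{P}'$ according to the value of $(p(v_0),f_G(p))$, and define $t$, $X$ and $Y$ as in Lemma \ref{lem:cs}. Only the case $o=o'$ of Proposition \ref{prop:key} arises, so $Y\ll n^{m-1/8}$.

A pair $(p,q)$ counted by $X$ has $q=\theta p$ with $\theta\in\Rot(o)$, where $o=q(v_0)$. The pair is determined by $\theta$ and $q$. We have $(o,q(v_1))\in R$, and $q$ takes all its values in $P\cap\theta P$. Given $o$, $q(v_1)$ and $\theta$, there are at most $|P\cap\theta P|^{m-2}\le n^{m-3}|P\cap\theta P|$ choices for $q$. Hence $X\ll n^m$ by \eqref{eq:rot}. Lemma \ref{lem:cs} now gives
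\[
\sum_{o\in P}\big|f_G(P^V_{v_0\to o})\big|\ge t\gg n^m,
\]
and we choose $o$ to maximise the summand.
\end{proof}

\section{What happens at cut vertices and bridges?}\label{sec:bridges}

Let $H(t)$ be the largest integer such that every non-empty finite planar set with at least $t$ points contains a point with at least $H(t)$ distinct distances, including zero, to the points of the set. The function $H$ is non-decreasing. Theorem \ref{thm:pinned} is the case $b=0$ of part (i) below. Corollary \ref{cor:iff} follows from that case together with part (ii).

\begin{theorem}\label{thm:bridges}
Let $G$ be a connected graph with $m$ vertices and $b$ bridges, and let $v_0\in V$.
\begin{enumerate}[label=(\roman*)]
\item There is $c_G>0$ such that every set $P\subset\R^2$ of $n\ge1$ points contains a point $o$ with
\[
\big|f_G(P^V_{v_0\to o})\big|\ge c_G\,n^{m-1-b}H(2^{-m}n)^b.
\]
\item If $P$ is the $\sqrt n\times\sqrt n$ integer grid, then $|f_G(P^V)|\ll n^{m-1}(\log n)^{-b/2}$.
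\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use induction on $m$, adapting the way pins are selected along a tree in \cite{ip}. The statement is trivial for $m=1$, and for $m=2$ it follows from the definition of $H$. For $2$-connected graphs it is Lemma \ref{lem:block}; small sets $P$ are covered by decreasing $c_G$.

In the remaining case $G$ has a cut vertex $u$. Write $G$ as the union of connected graphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ with $V_1\cap V_2=\{u\}$, $v_0\in V_1$ and $m_i:=|V_i|<m$. If $G_i$ has $b_i$ bridges, then $b_i\le m_i-1$, $b_1+b_2=b$ and $m_1+m_2=m+1$. Put
\[
A_i:=c_{G_i}(n/2)^{m_i-1-b_i}H(2^{-m}n)^{b_i},\qquad
P':=\big\{x\in P:|f_{G_2}(P^{V_2}_{u\to x})|\ge A_2\big\}.
\]
If $P\setminus P'$ had at least $n/2$ points, then applying the induction hypothesis for $G_2$ to that set would produce a point of $P'$ inside it. Hence $|P'|>n/2$.

By the induction hypothesis for $G_1$, there are at least $A_1$ pairwise inequivalent realisations of $G_1$ in $P'$ that send $v_0$ to the same point $o$. Each sends $u$ into $P'$, and so extends to $G$ with at least $A_2$ different vectors of lengths on $E_2$. Thus $|f_G(P^V_{v_0\to o})|\ge A_1A_2$, as required.

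(ii) Deleting the bridges leaves $b+1$ components. A component with $k$ vertices has at most $(4n)^{k-1}$ realisations in the grid up to translation. So there are $O(n^{m-1-b})$ possibilities for the lengths of the edges that are not bridges. Each bridge has $O(n/\sqrt{\log n})$ possible lengths \cite{erdos}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:genus}]
By definition, a graph $G$ with one degree of freedom has $m\ge3$ vertices and $2m-4$ edges, and these edges are independent in the generic rigidity matroid. In particular, any $k\ge2$ vertices span at most $2k-3$ edges.

Suppose that $V$ splits into two non-empty parts joined by at most one edge. If both parts had at least two vertices, then $|E|\le2m-5$. So one part is a single vertex $w$, and counting edges shows that $w$ has degree one and $G-w$ is minimally rigid. With an edge of $G-w$ held fixed, each component of the flex curve is then a circle traced by $w$. The flex-genus is therefore zero.

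Hence a graph of positive flex-genus is connected and has no bridge, and Theorem \ref{thm:pinned} applies.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

\subsection{Graphs with bridges}

The strong form of Erd\H{o}s's pinned distance conjecture asserts that $H(n)\gg n/\sqrt{\log n}$. By Theorem \ref{thm:bridges}, it would imply that the answer to Problem \ref{prob:main} has order $n^{m-1}(\log n)^{-b/2}$ for every connected graph with $b$ bridges. What remains of that problem would thus follow from a statement about one pinned edge.

\subsection{The error term}

We have not optimised the exponent $7/8$ in Theorem \ref{thm:energy}, and we do not know whether the error term can be removed. Theorem \ref{thm:source} remains stronger for the rigid graphs and point sets it covers when the energy is below $n^{m+7/8}$. Our constants are not explicit, because Theorem \ref{thm:openai} comes with no rate of decay.

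\subsection{Other measurement maps}

The theorem of Dewar et al.\ applies to general polynomial measurements in every dimension, whereas our results concern only Euclidean distance in the plane. Excluding bridges does not suffice in $\R^3$: the cubic grid has $O(n^{2/3})$ distances, so a $4$-cycle has only $O(n^{8/3})$ edge-length vectors there. It would be interesting to find the correct condition in higher dimensions, and to decide whether Theorem \ref{thm:pinned} holds for the planar $\ell_p$ metrics.

\end{document}
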